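# Asymptotic Behavior of Proximal Iterations with Memory: Exact Conditions for Weak and Strong Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the proximal point algorithm in which each resolvent is applied to a prescribed convex combination of the earlier iterates. We determine all matrices of weights for which the iterates converge weakly to a zero, for every maximal monotone operator having a zero, every initial point, and every sequence of steps bounded away from zero. These matrices form two disjoint classes. The first consists of the concentrating matrices of Combettes and Pennanen, which we describe explicitly. For the second, the convergence is always strong, and the limit is the projection of a fixed average of the iterates onto the set of zeros. No other matrix guarantees strong convergence. In particular, with arithmetic means and suitable unbounded steps, weak convergence fails even for a smooth convex function.

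## 1. Introduction

Throughout, $H$ is a real Hilbert space, $(\cdot,\cdot)$ and $|\cdot|$ are its inner product and norm, and $\rightharpoonup$ and $\to$ stand for weak and strong convergence. For a maximal monotone operator $A\subset H\times H$, we put $J_\lambda=(I+\lambda A)^{-1}$ and $S=A^{-1}(0)$. The projection onto a closed convex set $C$ is $P_C$, and $d(\cdot,C)$ is the distance to $C$.

By discretizing the damped oscillator $u''+\gamma u'+Au\ni0$, Khatibzadeh [1] obtained the scheme

$$u_{n+1}=J_{\lambda_{n+1}}\big((1-\alpha_n)u_n+\alpha_nu_{n-1}\big).\tag{1.1}$$

For $\alpha_n=0$ it is the proximal point algorithm [2, 3]. He proved that bounded solutions converge weakly to a zero when $\inf\lambda_n>0$ and $\alpha_n\in[0,1]$ decreases to $0$. He obtained strong convergence when $A$ is strongly monotone or has a compact resolvent. The inertial method of [4] extrapolates, whereas (1.1) applies the resolvent to an average of the past. This raises two questions: which averages preserve weak convergence, and which give strong convergence with no further assumption on $A$?

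We therefore consider

$$u_0=x\in H,\qquad y_n=\sum_{j=0}^{n-1}a_{n,j}u_j,\qquad u_n=J_{\lambda_n}y_n,\quad n\ge1,\tag{1.2}$$

under the standing assumptions

$$a_{n,j}\ge0,\qquad \sum_{j=0}^{n-1}a_{n,j}=1,\qquad \lambda_*:=\inf_n\lambda_n>0.\tag{1.3}$$

This is the proximal form of Mann's mean value process [5]. We call the matrix $(a_{n,j})$ *weakly* (resp. *strongly*) *admissible* if $u_n$ converges weakly (resp. strongly) to an element of $S$ for every $H$, every $A$ with $S\neq\emptyset$, every $x$, and every sequence of steps with $\lambda_*>0$.

Sufficient conditions of two kinds are known. Combettes and Pennanen [6] call a matrix *concentrating* if its columns tend to zero and every nonnegative sequence satisfying

$$\xi_n\le\sum_ja_{n,j}\xi_j+\varepsilon_n,\qquad \varepsilon_n\ge0,\quad\sum_n\varepsilon_n<+\infty,\tag{1.4}$$

converges. They prove weak convergence for these matrices; see [7] for an extension. On the other hand, Halpern's choice [8], $y_n=\beta_nu_0+(1-\beta_n)u_{n-1}$, leads to strong convergence under suitable conditions on the parameters [9, 10]. Without memory, strong convergence can fail [11–13]. For moving averages of linear maps, exact stability conditions are given in [14].

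To state our results, define

$$v_{n,k}=0\ \ (n<k),\qquad v_{k,k}=1,\qquad v_{n,k}=\sum_ja_{n,j}v_{j,k}\ \ (n>k),\tag{1.5}$$

and consider the following conditions, of which the last two presuppose (C2).

- **(C1)** $a_{n,k}\to0$ as $n\to+\infty$, for every $k$.
- **(C2)** $v_k:=\lim_{n\to+\infty}v_{n,k}$ exists for every $k$.
- **(C3)** $\liminf_{k\to+\infty}v_k>0$.
- **(C4)** $\pi_k:=v_k-\sum_{m>k}v_ma_{m,k}$ is positive for at least one $k\ge0$.

We prove in Theorem 2.12 that *a matrix is weakly admissible if and only if it satisfies (C1), (C2), and one of (C3), (C4). It is strongly admissible if and only if it satisfies (C1), (C2), and (C4).* Given (C1) and (C2), condition (C3) says exactly that the matrix is concentrating. Condition (C4) excludes (C3), forces $\sum\pi_k=1$, and makes the point $\sum\pi_ku_k$ act as Halpern's anchor. Thus convergence of the distances to the zeros and anchoring are the only two ways in which a matrix can be admissible.

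The necessity part of the weak criterion uses unbounded steps. We do not classify weak convergence for one fixed sequence of steps, and we do not treat negative weights.

In what follows, $\{u_n\}$ is the solution of (1.2), and $Au_n$ denotes the element $(y_n-u_n)/\lambda_n$ of $A(u_n)$.

## 2. Main Results

We first prove the convergence theorems and then show that their assumptions are necessary. Three elementary facts are used repeatedly. Under (C1), all cluster values of $\sum_ja_{n,j}\xi_j$ lie between $\liminf\xi_n$ and $\limsup\xi_n$. Next, by induction,

$$\xi_n+c_n\le\sum_ja_{n,j}\xi_j\ \ (n\ge1)\quad\Longrightarrow\quad\xi_n+\sum_{k=1}^nv_{n,k}c_k\le\xi_0,\tag{2.1}$$

and the same holds with equalities. Finally, if $[q,\zeta]\in A$, expanding $y_n-q=u_n-q+\lambda_nAu_n$ gives

$$|u_n-q|^2+2\lambda_n(\zeta,u_n-q)+\lambda_n^2|Au_n|^2\le|y_n-q|^2\le\sum_ja_{n,j}|u_j-q|^2.\tag{2.2}$$

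The first lemma adapts the averaging argument of [1, 15].

**Lemma 2.1.** *Assume (C1). Then $\{u_n\}$ is bounded if and only if $S\ne\emptyset$.*

*Proof.* If $q\in S$, then (2.1) and (2.2) give

$$|u_n-q|^2+\lambda_*^2\sum_{k=1}^nv_{n,k}|Au_k|^2\le|x-q|^2.\tag{2.3}$$

Conversely, let $\{u_n\}$ be bounded and put $\Lambda_n=\sum_{k=1}^nv_{n,k}\lambda_k$. Since $\Lambda_n=\lambda_n+\sum_ja_{n,j}\Lambda_j$, we have $\liminf\Lambda_n\ge\lambda_*+\liminf\Lambda_n$, so $\Lambda_n\to+\infty$. Let $w_n=\Lambda_n^{-1}\sum_{k=1}^nv_{n,k}\lambda_ku_k$. By (2.1) and (2.2), $2\Lambda_n(\zeta,w_n-q)\le|x-q|^2$ for all $[q,\zeta]\in A$. A weak cluster point $w$ of $\{w_n\}$ therefore satisfies $(\zeta,q-w)\ge0$ for all such pairs, and $w\in S$ by maximality. □

We now read the matrix backwards as a Markov chain. A related interpretation was used for the Krasnosel'skii–Mann iteration in [16]. Let $X_0=n,X_1,\dots$ be the chain that moves from $m\ge1$ to $j<m$ with probability $a_{m,j}$ and is absorbed at $0$. We write $\mathbb P_n$ and $\mathbb E_n$ for its probability and expectation. Then $v_{n,k}$ is the probability that it visits $k$.

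For $M\ge0$, let

$$\tau=\min\{i:X_i\le M\},\qquad Z=X_\tau,$$

and let $\mu_n^M$ be the law of $Z$. If $n\le M$, this is the unit mass at $n$. If $n>M$, we also put $Y=X_{\tau-1}$. For $k\le M<n$ and $m>M$, decomposing according to the state visited just before $k$ gives

$$\mathbb P_n(Y=m,\,Z=k)=v_{n,m}a_{m,k},\qquad \mu_n^M(k)=v_{n,k}-\sum_{k<j\le M}v_{n,j}a_{j,k}.\tag{2.4}$$

We also have, by induction,

$$\xi_n\le\sum_ja_{n,j}\xi_j\ \ (n>M)\quad\Longrightarrow\quad\xi_n\le\sum_j\mu_n^M(j)\xi_j.\tag{2.5}$$

Under (C2), formula (2.4) shows that $\mu_n^M$ converges as $n\to+\infty$ to a probability $\mu^M$ on $\{0,\dots,M\}$, and that $\mu^M(k)\to\pi_k$ as $M\to+\infty$. Hence $\pi_k\ge0$ and $\sum\pi_k\le1$. The total mass obeys a zero-one law.

**Lemma 2.2.** *Assume (C2). If (C4) fails, then $\mu^M(k)\to0$ for every $k$. If (C4) holds, then $\sum\pi_k=1$, $\mu^M\to\pi$ in $\ell^1$, and $v_k\to0$.*

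*Proof.* The first assertion is clear. For $K\ge k$, put

$$h^{K,k}(j)=\mu_j^K(k)-\mu^K(k).\tag{2.6}$$

Then $|h^{K,k}|\le1$, and

$$\lim_{j\to+\infty}h^{K,k}(j)=0,\qquad\lim_{K\to+\infty}h^{K,k}(j)=\mathbf 1_{\{j=k\}}-\pi_k.\tag{2.7}$$

For $M\ge K$, the Markov property gives $h^{K,k}(n)=\sum_j\mu_n^M(j)h^{K,k}(j)$. Letting $n\to+\infty$ and then $M\to+\infty$, and using the first limit in (2.7) both times, we obtain $\sum_j\pi_jh^{K,k}(j)=0$. Letting $K\to+\infty$, we get

$$\pi_k\Big(1-\sum_j\pi_j\Big)=0.$$

Thus (C4) implies $\sum\pi_j=1$, and the pointwise convergence $\mu^M\to\pi$ is then convergence in $\ell^1$. If $M\ge k$ and the chain visits $k$, then $Z\ge k$. It follows that $v_k\le\sum_{j\ge k}\pi_j\to0$. □

**Lemma 2.3.** *Assume that (C2) holds and (C3) fails. For every $\eta>0$, there is an infinite set $N$ of positive integers such that*

$$\sum_{m\in N,\ m<n}v_{n,m}\le\eta\qquad\text{for all }n\in N.\tag{2.8}$$

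*Proof.* Choose $1\le m_1<m_2<\cdots$ successively so that $v_{m_i}<2^{-i}\eta$ and $v_{m_i,m_l}<2^{-l}\eta$ for all $l<i$. This is possible because $\liminf v_k=0$ and $v_{n,m_l}\to v_{m_l}$. Take $N=\{m_i\}$. □

The next theorem identifies the concentrating matrices. The passage from that property to weak convergence is the argument of [6].

**Theorem 2.4.** *The matrix is concentrating if and only if (C1), (C2), and (C3) hold. In this case, $u_n$ converges weakly to an element of $S$ if and only if $\{u_n\}$ is bounded.*

*Proof.* Assume the three conditions, let $\xi_n\ge0$ satisfy (1.4), and put $c_n=\sum_ja_{n,j}\xi_j+\varepsilon_n-\xi_n\ge0$. By (2.1),

$$\xi_n=\xi_0+\sum_{k=1}^nv_{n,k}(\varepsilon_k-c_k).$$

Fatou's lemma gives $\sum v_kc_k<+\infty$, so $\sum c_k<+\infty$ by (C3). By dominated convergence, $\xi_n$ converges.

If $\{u_n\}$ is bounded, then $S\ne\emptyset$. Apply the above to $\xi_n=|u_n-q|^2$ with $q\in S$ and $\varepsilon_n=0$. We find that $|u_n-q|$ converges and, by (2.2), that $Au_n\to0$. Every weak cluster point of $\{u_n\}$ is therefore in $S$, and Opial's lemma [17] gives weak convergence. Conversely, weakly convergent sequences are bounded.

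Now let the matrix be concentrating. Then (C1) holds by definition, and $\xi_n=v_{n,k}$ gives (C2). Suppose that (C3) fails. Take $N$ from Lemma 2.3 with $\eta=1/2$, and let $\xi_n=\mathbb P_n(X_i\notin N\text{ for all }i\ge0)$. This sequence satisfies (1.4) with $\varepsilon_n=0$. For $n\in N$, we have $\xi_n=0$ and $\sum_ja_{n,j}\xi_j\ge1/2$. By (C1), $\xi_n$ cannot converge, which is a contradiction. □

Under (C4), different rows may give weight to different early iterates, so there need not be any anchor visible in the scheme. The following estimate will show that the early iterates act only through their average.

**Lemma 2.5.** *Let $\{h_i\}$ be a martingale, $\{f_i\}$ a submartingale, and $\tau\ge1$ a bounded stopping time, all for the same filtration. Suppose that $|h_i|\le1$, $0\le f_i\le1$, and $|h_i|\le\delta$ whenever $i<\tau$. Then*

$$|\mathbb E(h_\tau f_{\tau-1})|\le\delta+\sqrt{2\delta}.\tag{2.9}$$

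*Proof.* Let $\tau\le L$, put $g_i=h_i\mathbf 1_{\{i<\tau\}}$, and write $\Delta g_i=g_{i+1}-g_i$. Sums run over $0\le i<L$. We have $g_L=0$ and $-\Delta g_i=-\mathbf 1_{\{i<\tau\}}\Delta h_i+\mathbf 1_{\{\tau=i+1\}}h_\tau$. Hence, for every bounded adapted sequence $\{\xi_i\}$,

$$\mathbb E(h_\tau\xi_{\tau-1})=-\mathbb E\sum\xi_i\Delta g_i.\tag{2.10}$$

Take $\xi_i=g_i$. Since $-2\sum g_i\Delta g_i=g_0^2+\sum(\Delta g_i)^2$, we get $\mathbb E\sum(\Delta g_i)^2\le2\delta$. Also,

$$\mathbb E\sum(\Delta f_i)^2=\mathbb E(f_L^2-f_0^2)-2\,\mathbb E\sum f_i\Delta f_i\le1.$$

Taking $\xi_i=f_i$ in (2.10) and summing by parts, we obtain

$$\mathbb E(h_\tau f_{\tau-1})=\mathbb E\Big(g_0f_0+\sum g_i\Delta f_i\Big)+\mathbb E\sum\Delta g_i\,\Delta f_i.$$

The conditional expectation of each $\Delta f_i$ is nonnegative, so the first term has absolute value at most $\delta\,\mathbb Ef_L\le\delta$. By the Cauchy–Schwarz inequality, the second has absolute value at most $\sqrt{2\delta}$. □

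**Theorem 2.6.** *Assume (C1), (C2), and (C4). Then $u_n$ converges strongly to an element of $S$ if and only if $\{u_n\}$ is bounded. In this case,*

$$\lim_{n\to+\infty}u_n=P_S\Big(\sum_{k=0}^{+\infty}\pi_ku_k\Big).\tag{2.11}$$

*Proof.* Let $\{u_n\}$ be bounded, so that $S\ne\emptyset$. Put $b=\sum\pi_ku_k$ and $p=P_Sb$. By monotonicity,

$$|u_n-p|^2\le\sum_ja_{n,j}(u_j-p,u_n-p).$$

For $n>M$, we estimate the inner products with $j>M$ by $\frac12|u_j-p|^2+\frac12|u_n-p|^2$ and get

$$|u_n-p|^2\le\sum_{j>M}a_{n,j}|u_j-p|^2+2\sum_{j\le M}a_{n,j}(u_j-p,u_n-p).$$

Induction on $n$, conditioning on the first step of the chain, gives

$$|u_n-p|^2\le2\,\mathbb E_n(u_Z-p,\,u_Y-p),\qquad n>M.\tag{2.12}$$

Fix an infinite set of indices. It is enough to find a subsequence with indices in this set that converges to $p$. For each $M\ge1$, choose $n(M)>M$ in the set so that $\|\mu_{n(M)}^M-\mu^M\|_{\ell^1}\le1/M$. Write $\mathbb E^M$ for the expectation with starting point $n(M)$ and threshold $M$. By Lemma 2.2, the law of $Z$ tends to $\pi$ in $\ell^1$. By a diagonal argument, along a sequence $M\to+\infty$, to which we restrict from now on,

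$$\mathbb E^M\big(\mathbf 1_{\{Z=k\}}u_Y\big)\rightharpoonup\pi_kz_k\tag{2.13}$$

for every $k$ with $\pi_k>0$, where the points $z_k$ form a bounded family. Sums involving $z_k$ are taken over these indices. The convergence in $\ell^1$ allows us to pass to the limit term by term in the sums below.

We first show that $z_k\in S$. By (2.3), (2.4), and (C1),

$$\mathbb E^M\big(\mathbf 1_{\{Z=k\}}|Au_Y|^2\big)=\sum_{m>M}v_{n(M),m}a_{m,k}|Au_m|^2\le\frac{|x-p|^2}{\lambda_*^2}\sup_{m>M}a_{m,k}\longrightarrow0.$$

For $[q,\zeta]\in A$, monotonicity gives $(\zeta,u_Y-q)\le|Au_Y|\,|u_Y-q|$. Thus $(\zeta,z_k-q)\le0$, and $z_k\in S$ by maximality. Since $S$ is closed and convex, $z:=\sum\pi_jz_j$ also belongs to $S$.

Next we show that $z_k=z$. Fix $K\ge k$, and let $h=h^{K,k}$ be given by (2.6). For $M\ge K$, the sequence $h(X_{i\wedge\tau})$ is a martingale. Before time $\tau$, its absolute value is at most $\sup_{m>M}|h(m)|$, which tends to $0$. For $q\in S$, (2.2) and (2.3) show that

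$$f_i=\frac{|u_{X_{i\wedge\tau}}-q|^2}{1+|x-q|^2}$$

is a submartingale with values in $[0,1]$. Lemma 2.5 gives $\mathbb E^M\big(h(Z)|u_Y-q|^2\big)\to0$. Moreover, $\mathbb E^Mh(Z)=h(n(M))\to0$. Subtracting the relations for two points $q,q'\in S$, we get $\mathbb E^M\big(h(Z)(u_Y,q-q')\big)\to0$. By (2.13),

$$\sum_j\pi_jh^{K,k}(j)\,(z_j,q-q')=0.$$

Letting $K\to+\infty$ and using (2.7), we obtain $\pi_k(z_k-z,q-q')=0$. The choice $q=z_k$, $q'=z$ proves that $z_k=z$.

Finally, (2.12) and (2.13) give

$$\limsup_M|u_{n(M)}-p|^2\le2\sum_k\pi_k(u_k-p,z-p)=2(b-p,z-p)\le0,$$

because $p=P_Sb$ and $z\in S$. □

Under compactness, neither (C3) nor (C4) is needed.

**Theorem 2.7.** *Assume (C1) and (C2), and suppose that $(I+A)^{-1}$ is compact. Then $u_n$ converges strongly to an element of $S$ if and only if $\{u_n\}$ is bounded.*

*Proof.* Let $\{u_n\}$ be bounded. Then $S\ne\emptyset$, and $\{u_n\}$ is relatively compact, since $u_n=J_1(u_n+Au_n)$ and $\{Au_n\}$ is bounded. Put $d_n=d(u_n,S)$ and $D=\limsup d_n$. By (2.2) with $q=P_Sy_n$ and the convexity of the distance,

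$$d_n^2+\lambda_*^2|Au_n|^2\le d(y_n,S)^2\le\sum_ja_{n,j}d_j^2.$$

Take a convergent subsequence of $\{u_n\}$ along which $d_n\to D$. Along it, $Au_n\to0$ by (C1). Its limit is therefore in $S$, and $D=0$.

By Theorem 2.6, we may assume that (C4) fails. Fix $M$ and put $q_n=\sum_j\mu_n^M(j)P_Su_j\in S$. This sequence converges. For $n>M$, we have $q_n=\sum_ja_{n,j}q_j=J_{\lambda_n}q_n$, so nonexpansiveness and (2.5) give $|u_n-q_n|\le\sum_j\mu_n^M(j)d_j$. Hence

$$\limsup_{n,n'\to+\infty}|u_n-u_{n'}|\le2\sum_j\mu^M(j)d_j.$$

The right side tends to $0$ as $M\to+\infty$, by Lemma 2.2 and $d_j\to0$. □

We turn to necessity. The first two conditions are already forced by convex functions in the plane.

**Theorem 2.8.** *Suppose that $u_n$ converges to an element of $S$ whenever $\dim H\le2$, $A=\partial\varphi$ for a finite convex function having a minimizer, $x\in H$, and $\lambda_n\in[1,2]$. Then (C1) and (C2) hold.*

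*Proof.* For $\varphi(s)=s^2/2$ on $\mathbb R$ and $x=1$, the solution is given by $\rho_0=1$ and $(1+\lambda_n)\rho_n=\sum_ja_{n,j}\rho_j$. Choose $\lambda_n\in[1,2]$ successively so that the positive numbers $\rho_n$ are distinct. By assumption, $\rho_n\to0$. Since $3\rho_n\ge a_{n,k}\rho_k$, (C1) follows.

We have $v_{n,0}=1$ for all $n$. Fix $k\ge1$, put $\eta=\frac12\inf_{n\ne k}|\rho_n-\rho_k|>0$, and define on $\mathbb R^2$

$$\varphi(s,t)=\max\Big\{\frac{s^2}2,\ \rho_ks-\frac{\rho_k^2}2+\eta(t+\eta\lambda_k)\Big\}.$$

This function is convex and attains its minimum $0$ at $(0,-\eta\lambda_k)$. Put $u_n=(\rho_n,-\eta\lambda_kv_{n,k})$. At $u_k$, the two terms in the maximum are equal, so $(\rho_k,\eta)\in\partial\varphi(u_k)$. At $u_n$ with $n\ne k$, the second term minus the first is at most $-\frac12(\rho_n-\rho_k)^2+2\eta^2\le0$, so $(\rho_n,0)\in\partial\varphi(u_n)$. By (1.5), $\{u_n\}$ solves (1.2) with $x=(1,0)$. Its convergence implies that of $v_{n,k}$. □

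The remaining conditions are detected only in infinite dimension. We construct nested cones for which the successive projections never move in a certain direction $e$, while a projection that skips many cones does. Cones generated by a curve which visits infinitely many orthogonal directions go back to Hundal [12]; see also [13]. The additional generators $g_m$ below produce the motion along $e$.

**Lemma 2.9.** *In $\ell^2$, there are closed convex cones $C_1\supset C_2\supset\cdots$, a unit vector $e$, a point $x_0$ with $|x_0|\le1$, and integers $1\le i(1)<i(2)<\cdots$, such that the points $x_i=P_{C_i}x_{i-1}$ satisfy, for all $m\ge1$,*

$$|x_{i(m+2)}-x_{i(m)}|\ge\frac12,\qquad\big(P_{C_{i(m+2)}}x_{i(m)}-x_{i(m)},\,e\big)\ge\frac1{48}.\tag{2.14}$$

*Proof.* Let $e,e_0,e_1,\dots$ be an orthonormal basis. For $m\ge0$ and $0\le\theta\le1$, put

$$f_m=e_m+e_{m+1},\qquad f(m+\theta)=(1-\theta)f_m+\theta f_{m+1},\qquad g_m=e_{m+1}+e_{m+2}+3e_{m+3}+e.$$

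Let $K(s)$ be the closed convex cone generated by the $f(t)$ with $t\ge s$ and the $g_l$ with $l\ge s-2$. A point $p\in K(s)$ equals $P_{K(s)}y$ if $y-p$ is orthogonal to $p$ and has nonpositive inner product with every generator.

Let $0\le\theta<\theta'\le1$. We claim that the projection of $f(m+\theta)$ onto $K(m+\theta')$ is its projection onto the ray through $f(m+\theta')$. The vector $\nu=(1+\theta')f_m-(2-\theta')f_{m+1}$ satisfies

$$(\nu,f(m+t))=3(\theta'-t),\qquad0\le t\le1.$$

Hence the residual of the projection onto the ray is a positive multiple of $\nu$, and $(\nu,f(m+t))\le0$ for $\theta'\le t\le1$. It remains to check $w=f_l$ with $l\ge m+1$ and $w=g_l$ with $l\ge m-1$. For $w=f_{m+1}$, $g_m$, and $g_{m-1}$, the pair $\big((f_m,w),(f_{m+1},w)\big)$ is $(1,2)$, $(1,2)$, and $(2,4)$, respectively. For the others, its first entry is $0$ and its second is nonnegative. In all cases,

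$$(\nu,w)\le2(f_m,w)-(f_{m+1},w)\le0,$$

which proves the claim.

The angle between $f_m$ and $f_{m+1}$ is $\pi/3$. Choose positive integers $L_m$ with $\prod_{m\ge0}\cos^{L_m}\big(\pi/(3L_m)\big)\ge1/2$. Choose $0=s_0<s_1<\cdots$, containing all nonnegative integers, so that the vectors $f(s_i)$ with $s_i\in[m,m+1]$ divide this angle into $L_m$ equal parts. Put $C_i=K(s_i)$ and $x_0=f_0/2$, and define $i(m)$ by $s_{i(m)}=m$. By the claim,

$$x_{i(m)}=r_mf_m,\qquad \tfrac14\le r_m\le\tfrac12.$$

Since $f_m\perp f_{m+2}$, the first inequality in (2.14) follows.

We have $(f_m,g_m)=1$ and $|g_m|^2=12$. Every other generator $w$ of $K(m+2)$ satisfies $(f_m,w)=0\le(g_m,w)$. Hence $P_{K(m+2)}f_m=g_m/12$, and the inner product in (2.14) equals $r_m/12\ge1/48$. □

When (C4) fails, a single convex function can make the scheme follow any such sequence of projections.

**Lemma 2.10.** *Assume that (C1) and (C2) hold and (C4) fails, and fix the steps $\{\lambda_n\}$. Let $C_1\supset C_2\supset\cdots$ be closed convex sets containing $0$, let $|x_0|\le1$, and put $x_i=P_{C_i}x_{i-1}$. Let $N$ be an infinite set of positive integers and $0<\eta<1$. Then there are a convex function $\varphi$ with $1$-Lipschitz gradient and a minimum at $0$, indices $n_1<n_2<\cdots$ in $N$, and numbers $t_i\ge1$, such that, for $A=\nabla\varphi$ and $x=x_0$,*

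$$|y_{n_i}-x_i|\le\eta,\qquad\sup_{|y|\le1}|J_{t_i}y-P_{C_i}y|\le\eta,\qquad i\ge1.\tag{2.15}$$

*Proof.* For positive numbers $\varepsilon_l$ to be chosen, put

$$\varphi_i=\frac12\sum_{l=1}^i\varepsilon_l\,d(\cdot,C_l)^2,\qquad\varphi_0=0,\qquad\varphi=\varphi_\infty.$$

Let $u_n^i,y_n^i$ be generated by (1.2) with $A=\nabla\varphi_i$ and $x=x_0$. These points lie in the unit ball, because $0$ minimizes $\varphi_i$. On that ball, the gradient $\varepsilon_l(I-P_{C_l})$ of the $l$th term has norm at most $\varepsilon_l$. Put $T_n=\lambda_1+\dots+\lambda_n$. By nonexpansiveness of the resolvents and induction,

$$|u_n^{i'}-u_n^i|\le T_n\sum_{i<l\le i'}\varepsilon_l,\qquad i<i'\le\infty.\tag{2.16}$$

We choose $\varepsilon_i$ and $n_i$ inductively so that

$$D_i:=\limsup_{n\to+\infty}|u_n^i-x_i|<\frac\eta2,\qquad|y_{n_i}^i-x_i|\le\frac\eta2.\tag{2.17}$$

We have $D_0=0$. At stage $i\ge1$, take $\kappa>0$ with $D_{i-1}+2\kappa<\eta/2$. Since $\mu^M(j)\to0$ for each $j$, there is $M\ge1$ such that

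$$\sum_j\mu^M(j)\,|u_j^{i-1}-x_{i-1}|\le D_{i-1}+\kappa.\tag{2.18}$$

Choose $0<\varepsilon_i\le1/2$ with $T_M\varepsilon_i\le\kappa$ and, if $i\ge2$, with

$$\varepsilon_i\le\frac{\eta^4}8\,\varepsilon_{i-1},\qquad T_{n_{i-1}}\varepsilon_i\le\frac\eta4.\tag{2.19}$$

Define $\sigma_n=1$ for $n\le M$ and $(1+\varepsilon_i\lambda_n)\sigma_n=\sum_ja_{n,j}\sigma_j$ for $n>M$. Then $0\le\sigma_n\le1$. By (C1), $(1+\varepsilon_i\lambda_*)\limsup\sigma_n\le\limsup\sigma_n$, so $\sigma_n\to0$. Put

$$\tilde u_n=x_i+\sigma_n(x_{i-1}-x_i).$$

This point lies in $C_l$ for $l<i$, and its projection onto $C_i$ is $x_i$. Thus $\nabla\varphi_i(\tilde u_n)=\varepsilon_i\sigma_n(x_{i-1}-x_i)$, and $\tilde u_n$ satisfies the same recurrence as $u_n^i$ for $n>M$. Nonexpansiveness and (2.5) give

$$|u_n^i-\tilde u_n|\le\sum_j\mu_n^M(j)\,|u_j^i-x_{i-1}|.$$

By (2.16) and (2.18), $D_i\le D_{i-1}+2\kappa<\eta/2$. By (C1), $\limsup_n|y_n^i-x_i|\le D_i$, so every sufficiently large $n_i\in N$ satisfies (2.17). This completes the induction.

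By (2.19), $\sum_{l>i}\varepsilon_l\le2\varepsilon_{i+1}$. In particular, $\sum\varepsilon_l\le1$, so $\nabla\varphi$ is $1$-Lipschitz. Also, (2.16) and (2.19) give $|y_{n_i}-y_{n_i}^i|\le\eta/2$, which proves the first part of (2.15).

For the second part, put $t_i=2/(\eta^2\varepsilon_i)$. Let $|y|\le1$, $u=J_{t_i}y$, $p=P_{C_i}y$, and $d=d(u,C_i)$. Since $u$ minimizes $2t_i\varphi+|\cdot-y|^2$, strong convexity gives

$$|u-p|^2\le2t_i\varphi(p)-2t_i\varphi(u)+|p-y|^2-|u-y|^2.$$

Here $2t_i\varphi(p)\le t_i\sum_{l>i}\varepsilon_l\le\eta^2/2$ and $2t_i\varphi(u)\ge2d^2/\eta^2$. Since $|p-y|\le\min\{1,|u-y|+d\}$, we also have $|p-y|^2-|u-y|^2\le2d$. Therefore

$$|u-p|^2\le\frac{\eta^2}2+2d-\frac{2d^2}{\eta^2}\le\eta^2.\qquad\square$$

**Theorem 2.11.** *Assume that (C1) and (C2) hold and (C4) fails. Consider $H=\ell^2$ and $A=\nabla\varphi$, where $\varphi$ is convex, has a minimizer, and has a $1$-Lipschitz gradient.*

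1. *For every sequence of steps with $\lambda_*>0$, there are such a function $\varphi$ and a point $x$ for which $\{u_n\}$ does not converge strongly.*
2. *If (C3) also fails, there are such a function $\varphi$, a point $x$, and steps $\lambda_n\ge1$ for which $\{u_n\}$ does not converge weakly.*

*Proof.* Take the cones and points of Lemma 2.9, and let $\eta=10^{-3}$.

For the first assertion, apply Lemma 2.10 with $N=\{1,2,\dots\}$. By (2.14) and (2.15), $\{y_n\}$ is not a Cauchy sequence. By (C1), $\{u_n\}$ cannot converge strongly.

For the second, take $N$ from Lemma 2.3 and apply Lemma 2.10 with all steps equal to $1$. Let $u_n,y_n$ be the resulting sequences. Keep $\varphi$ and $x_0$, and change the steps to

$$\lambda_n'=t_{i(m+2)}\quad\text{if }n=n_{i(m)},\ m\ge1,\qquad\lambda_n'=1\quad\text{otherwise}.$$

Let $u_n',y_n'$ be the new sequences. All these points lie in the unit ball, and the steps have changed only on $N$. Hence

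$$|u_n'-u_n|\le\sum_ja_{n,j}|u_j'-u_j|+2\cdot\mathbf 1_{\{n\in N\}}.$$

By (2.1), $|u_n'-u_n|\le2\sum_{k\in N}v_{n,k}$. Averaging and using (1.5) and (2.8), we get

$$|y_n'-y_n|\le2\sum_{k\in N,\ k<n}v_{n,k}\le2\eta,\qquad n\in N.$$

For $n=n_{i(m)}$, it follows from (2.15) that

$$|y_n'-x_{i(m)}|\le3\eta,\qquad|u_n'-P_{C_{i(m+2)}}x_{i(m)}|\le4\eta.$$

By (2.14), $(u_n'-y_n',e)\ge1/48-7\eta>0$ for infinitely many $n$. If $u_n'$ converged weakly, (C1) would imply $u_n'-y_n'\rightharpoonup0$, a contradiction. □

We can now give the classification.

**Theorem 2.12.** *Let $(a_{n,j})_{0\le j<n}$ have nonnegative entries and row sums equal to $1$.*

1. *It is weakly admissible if and only if it satisfies (C1), (C2), and either (C3) or (C4). These two cases are disjoint, and the first is that of the concentrating matrices.*
2. *It is strongly admissible if and only if it satisfies (C1), (C2), and (C4). The limit is then given by (2.11).*

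*Both assertions remain true if admissibility is required only for subdifferentials of continuous convex functions.*

*Proof.* Sufficiency follows from Lemma 2.1 and Theorems 2.4 and 2.6. Necessity follows from Theorems 2.8 and 2.11, whose examples are subdifferentials of continuous convex functions. The cases are disjoint by Lemma 2.2. □

We conclude with four applications of the criterion.

*Example 2.13.* Consider (1.1) with $u_{-1}=u_0$ and arbitrary $\alpha_n\in[0,1]$. Condition (C1) holds, and $v_{n+1,k}-v_{n,k}=-\alpha_n(v_{n,k}-v_{n-1,k})$ for $n\ge k\ge1$. Thus (C2) means that $\prod_{n\ge k}\alpha_n=0$ for every $k$. The chain moves by at most two, so (C4) cannot hold. The scheme is therefore never strongly admissible. It is weakly admissible exactly when

$$\sum_n(1-\alpha_n)=+\infty\quad\text{and}\quad\liminf_{k\to+\infty}\big(1-\alpha_k+\alpha_k\alpha_{k+1}-\alpha_k\alpha_{k+1}\alpha_{k+2}+\cdots\big)>0.$$

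This holds, for instance, whenever $\limsup\alpha_n<1$.

*Example 2.14.* Let $a_{n,j}=p_j/Q_{n-1}$, where $p_j>0$ and $Q_n=p_0+\dots+p_n\to+\infty$. For $n>M\ge k$, we have $\mu_n^M(k)=p_k/Q_M$. Hence $v_k=p_k/Q_k$ and $\pi_k=0$, and the matrix is weakly admissible exactly when $\liminf p_k/Q_k>0$. In particular, the arithmetic means are not weakly admissible, although they give convergence in finite dimension by Theorem 2.7.

The freedom in the steps matters here. With arithmetic means and a constant step $\lambda$, we have $y_{n+1}=y_n+(J_\lambda y_n-y_n)/(n+1)$. If $S\ne\emptyset$, the Krasnosel'skii–Mann theorem [18] shows that $y_n$ converges weakly to a zero and that $u_n-y_n\to0$.

*Example 2.15.* Let $y_n=\frac1nu_{k(n)}+(1-\frac1n)u_{n-1}$, where $0\le k(n)<n$ and $k(n)\le K$. For $n>M\ge K$,

$$\mu_n^M(k)=\frac1n\,\#\{M<m\le n:k(m)=k\}+\frac Mn\mathbf 1_{\{k=M\}}.$$

The matrix is therefore admissible, weakly or strongly, exactly when each set $\{m:k(m)=k\}$ has a natural density. These densities are the weights $\pi_k$ in (2.11). The anchors $u_{k(n)}$ need not converge.

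*Example 2.16.* Let $(p_i)_{i\ge1}$ be a probability distribution whose support has greatest common divisor $1$. Put $a_{n,j}=p_{n-j}$ for $1\le j<n$ and $a_{n,0}=\sum_{i\ge n}p_i$. By the renewal theorem [19], the probability that a random walk from $0$ with these increments hits $n$ tends to $1/\sum ip_i$. So $v_k=1/\sum ip_i$ for $k\ge1$. If the mean is finite, (C3) holds, and the matrix is weakly but not strongly admissible. If it is infinite, then $\pi_0=1$, and $u_n\to P_Sx$ whenever $S\ne\emptyset$.
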